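# Optimality of Linear Readout for Gaussian Object Manifolds with Nonnegative Overlaps at Positive Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensory hierarchies are thought to reformat object manifolds so that a perceptron can classify more of them. How much of this can be done before the objects are known? We consider randomly labeled, independent Gaussian embeddings of a fixed continuous shape in which any two points have nonnegative overlap. The margin is positive and is measured relative to the root-mean-square output of the readout. We prove that no fixed map into $N$ neurons, whatever its depth or nonlinearity, has a larger asymptotic capacity per neuron than $N$ linear neurons. In this setting the capacity formula of Chung, Lee and Sompolinsky is therefore the exact optimum over all fixed representations, and exceeding it requires learning at least a constant number of bits per object. Arbitrarily small negative overlaps can make the statement false.

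---

The responses of a neural population to the variants of one object form a manifold. According to the untangling hypothesis, successive nonlinear stages reshape these manifolds until a simple readout can separate them [1]. Chung, Lee and Sompolinsky made this idea quantitative. Extending Gardner's theory [2], they computed the number of random manifolds per neuron that a perceptron can classify, first for segments and balls [3] and then for general shapes [4]. Their theory scores a given representation. It leaves open how far the score can be raised by inserting a nonlinear stage before the readout.

For isolated points, Cover's theorem gives the answer: no feature map exceeds two patterns per feature [5]. For manifolds, the results known to us concern particular architectures. Capacity grows along trained deep networks and much less along untrained ones [6], and random expansions can amplify variability [7]. On the other hand, sufficiently wide random layers make well-separated sets linearly separable [8]. Universality theorems reduce specified feature distributions to Gaussian ones [9,10]. For a single threshold unit, the noise stability theorems of Borell and Neeman show that half-spaces are optimal when correlations are nonnegative [11]. Here we determine the optimum over all maps into $N$ neurons, for Gaussian manifolds with nonnegative overlaps and at every positive margin. Proofs not given in the main text are in the supplementary material (SM).

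*Manifolds and representations:* A **shape** is a nonempty compact set $S\subset\mathbb R^d\setminus\{0\}$ with no isolated points and no two distinct points proportional. It need not be convex or smooth. Object $\mu=1,\dots,P$ is the manifold $\{U^\mu s:s\in S\}$, where the $n\times d$ matrices $U^\mu$ have independent standard Gaussian entries. The labels $y^\mu=\pm1$ are independent and uniform.

We call $S$ **acute** if $s\cdot s'\ge0$ for all $s,s'\in S$. The manifolds of Ref. [3] have the form $s=(1,R\vec s\,)$ with $\vec s\in\mathbb R^D$. Its segments, Euclidean balls and $L_p$ balls with $p\le2$ are acute for $0<R\le1$.

A **representation** is any measurable map $F:\mathbb R^n\to\mathbb R^N$. A **readout** is a linear combination $f$ of its components, with gain
$$\|f\|=\sup_{s\in S}\frac{(\mathbb E f(Us)^2)^{1/2}}{|s|}.$$
A readout with $\|f\|\le1$ classifies object $\mu$ with margin $\kappa$ if $y^\mu f(U^\mu s)\ge\kappa$ for all $s\in S$. For $f(x)=w\cdot x$ the gain is $|w|$, so this is the usual margin. The capacity found in Refs. [3,4] is
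$$\alpha_S^{-1}(\kappa)=\mathbb E\min\{|z|^2:(t+z)\cdot s\ge\kappa\ \ \forall s\in S\},\qquad t\sim\mathcal N(0,I_d).\tag{1}$$

We call a load $\alpha$ **unattainable** if there are $c>0$ and $P_0$, depending only on $S,\kappa,\alpha$, with the following property. For all $P\ge P_0$, all $N\le P/\alpha$, all $n$ and every representation $F$, with probability at least $1-e^{-cP}$, every readout with $\|f\|\le 1$ misses the margin $\kappa$ on at least $cP$ objects.

**Theorem 1.** *Let $S$ be an acute shape and let $\kappa>0$.*

*(a) Every load $\alpha>\alpha_S(\kappa)$ is unattainable.*

*(b) Let $\alpha<\alpha_S(\kappa)$, $P\le\alpha N$ and $n\ge N$. With probability tending to one as $N\to\infty$, a readout of the first $N$ input coordinates classifies all objects with margin $\kappa$.*

Part (b) is a standard use of Gordon's inequality [12]. The new statement is (a), which assumes nothing about the smoothness, symmetry, sparsity or independence of the neurons. Since $\alpha_S(\kappa)\le\alpha_S(0)$, the zero-margin values of Ref. [3] bound every fixed representation at every positive margin. For example, the bound for $D$-dimensional balls with $R=1$ is $2/(D+1)$.

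By conditioning, (a) also covers random networks and networks trained on independent objects. It even allows some learning. Suppose $F$ is selected, after seeing the objects and labels, from a prescribed list of at most $e^{cP/2}$ maps. By a union bound, the conclusion still holds with probability at least $1-e^{-cP/2}$. Thus a load $\alpha>\alpha_S(\kappa)$ requires the representation to acquire at least a constant number of bits per object.

*Cost of one manifold:* For $a\in(0,\infty)^m$, a positive semidefinite $m\times m$ matrix $\Gamma$ and $h\sim\mathcal N(0,\Gamma)$, define
$$\mathcal C_\beta(a;\Gamma)=\mathbb E\sup_{0\le\lambda_i\le\beta}\big[2\lambda\cdot(a-h)-\lambda^T\Gamma\lambda\big],\qquad \mathcal C=\mathcal C_\infty .\tag{2}$$
For $s_1,\dots,s_m\in S$, put
$$\hat s_i=s_i/|s_i|,\qquad K_{ij}=\hat s_i\cdot\hat s_j,\qquad a^0_i=\kappa/|s_i|.$$
By Lagrange duality, $\mathcal C(a^0;K)$ is the right side of Eq. (1) with only these $m$ constraints. Along increasing finite sets with dense union, it increases to $\alpha_S^{-1}(\kappa)$.

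We will see that a representation can, in effect, only replace $K$ by an entrywise product $K\circ L$ with $L\succeq0$. A **floor** for $K$ is a convex function $\psi:(0,\infty)^m\to\mathbb R$, nondecreasing in each coordinate, such that
$$\mathcal C(a;K\circ L)\ge\psi(a)\quad\text{for all }a\text{ and all correlation matrices }L.$$

**Lemma 1.** *If $K$ has nonnegative entries, then $\mathcal C(\,\cdot\,;K)$ is a floor for $K$.*

*Proof.* Let $\Psi(x)=\sup_{\lambda\ge0}[2\lambda\cdot x-\lambda^TK\lambda]$. This function is convex and nondecreasing. Since $\lambda^TK\lambda\ge|\lambda|^2$ for $\lambda\ge0$, it lies in $[0,|x|^2]$ and is jointly continuous in $(x,K)$. We have $K\circ L\le K$ entrywise, so it suffices to prove
$$\mathbb E_{h\sim\mathcal N(0,K\circ L)}\Psi(a-h)\ \ge\ \mathbb E_{h\sim\mathcal N(0,K)}\Psi(a-h).\tag{3}$$

Replacing $K$ by $K+\delta I$ and letting $\delta\to0$, we may assume $K\succ0$. Then $\nabla\Psi$ is Lipschitz. Almost everywhere, the Hessian of $\Psi$ is $2(K_I)^{-1}$ on the support $I$ of the maximizing $\lambda$ and zero elsewhere, where $K_I$ is the principal submatrix. Interpolate the covariance linearly from $K$ to $K\circ L$. The derivative of $\mathbb E\Psi$ along this path is
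$$\mathbb E\big[\operatorname{tr}\big((K\circ L)_IK_I^{-1}\big)-|I|\big].$$
Write $L_I=\sum_b bb^T$ and $Y_b=K_I^{-1/2}\operatorname{diag}(b)K_I^{1/2}$. The trace equals
$$\sum_b\operatorname{tr}Y_bY_b^T\ \ge\ \sum_b\operatorname{tr}Y_b^2=\operatorname{tr}L_I=|I|.$$
This is a form of Fiedler's inequality [13], and it proves (3). ∎

**Proposition.** *Let $S$ be any shape, $\kappa>0$ and $s_1,\dots,s_m\in S$. If $\psi$ is a floor for their matrix $K$, then every load $\alpha>0$ with $\alpha\psi(a^0)>1$ is unattainable.*

Theorem 1(a) follows by taking enough points and applying Lemma 1.

*Cavity theory:* The proof of the Proposition has three parts. First, a readout that classifies a manifold also classifies averages of nearby responses. Such averages suppress high Hermite degrees, so $F$ can be replaced by polynomials of bounded degree.

Second, we add objects successively to a convex learning problem. The cost of a new object depends on the covariance $Q$ of the current weights and on their susceptibility $\chi$. For a general representation these two matrices need not be proportional. We add an auxiliary random potential that lowers the mean energy by at most $N/2$, and we optimize it. The optimality condition is $\mathbb E\chi\preceq Q+o(1)I$. The cost is then at least that of Eq. (2), with $\Gamma$ the Gram matrix of the new object in the metric $Q$.

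Third, $Q$ has no dominant directions. We show that this forces $\Gamma$ to be close to the form $K\circ L$, even though $\Gamma$ may remain random. Each object then costs about $\psi/2$ or more, against a total budget of $N/2$.

*Large balls and rings:* For $R>1$ the balls of Ref. [3] contain pairs with negative overlap. So do the rings $\{(1,R\cos\phi,R\sin\phi)\}$ produced by cosine orientation tuning.

**Theorem 2.** *(a) Fix $\kappa>0$. There are numbers $\gamma_D<2$, with $\gamma_D\to1$ as $D\to\infty$, such that for $D$-dimensional Euclidean balls of any radius every load above $\gamma_D\,\alpha_S(\kappa)$ is unattainable.*

*(b) For every $R>1$ there are a shape $S$ consisting of two arcs of the ring, a margin $\kappa>0$ and a load $\alpha>\alpha_S(\kappa)$ with the following property. If $n$ is large enough in terms of $N$, a fixed quadratic representation classifies $\lfloor\alpha N\rfloor$ objects with margin $\kappa$, with probability tending to one. For the whole ring, this representation reaches any given load below $2/3$ when $R$ is large and $\kappa$ is small, whereas $\alpha_S(0)\to2/5$ as $R\to\infty$.*

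Thus $R=1$ is the largest radius within which linear neurons are optimal for every shape.

*Discussion:* For independent Gaussian manifolds with nonnegative overlaps, a fixed nonlinear stage can increase the number of neurons but not the asymptotic capacity per neuron at positive margin. A gain per neuron must come from something outside these assumptions. It may come from learning about the objects. It may come from structure shared between objects, such as a common group of transformations. It may also come from folding together anticorrelated responses, as the quadratic neurons of Theorem 2(b) do.

We have not treated margins that vanish as $N$ grows, or shapes with isolated points. For balls with $R>1$ and fixed $D$, we bound the possible gain but do not know whether there is any.

---

## Supplementary material

Constants never depend on $n$ or $F$. Functions on $\mathbb R^n$ are integrated against the standard Gaussian measure. We use standard facts about Hermite expansions and hypercontractivity [14], and about Gaussian comparison, concentration and symmetrization [15].

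### S1. Linear neurons

We prove Theorem 1(b) for any compact $S$ with $0\notin\operatorname{conv}S$. Acute shapes qualify, because $|\sum\lambda_is_i|^2\ge\sum\lambda_i^2|s_i|^2$ for $\lambda\ge0$.

Let $\mathbf U$ be the $N\times dP$ Gaussian matrix formed by the first $N$ rows of the matrices $y^\mu U^\mu$. Consider all pairs
$$z=(\lambda_\mu s_\mu)_\mu,\qquad\sigma=\kappa\sum_\mu\lambda_\mu,$$
with $s_\mu\in\operatorname{conv}S$, $\lambda\ge0$ and $|z|=1$. By the minimax theorem, margin $\kappa$ is reached if $\min(|\mathbf Uz|-\sigma)\ge0$. Gordon's inequality [12] gives
$$\mathbb E\min(|\mathbf Uz|-\sigma)\ge\mathbb E|g|-\mathbb E\max(\sigma-t\cdot z),$$
where $g\in\mathbb R^N$ and $t\in\mathbb R^{dP}$ are standard Gaussian.

Let $z^*_\mu$ be the minimizer in Eq. (1) for $t_\mu$. Then $\sigma-t\cdot z\le z^*\cdot z\le|z^*|$. The right side of Gordon's inequality is therefore at least $\sqrt{N-1}-\sqrt{P/\alpha_S(\kappa)}$, which is positive and of order $\sqrt N$. The minimum is 1-Lipschitz in $\mathbf U$, so Gaussian concentration finishes the proof. ∎

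### S2. Gram matrices of polynomial maps

**Lemma 2.** *Fix $r$ and unit vectors $\omega_1,\dots,\omega_M$. Consider a sequence of families $G_1,\dots,G_M$ of polynomial maps of degree at most $r$ from $\mathbb R^n$ to a Euclidean space, where both dimensions may vary. Suppose that $C=\sum_l\mathbb E\,G_lG_l^T$ has bounded trace and that $\|C\|\to0$. Let $W$ be a standard Gaussian matrix. Then every subsequential limit in law of the matrix*
$$\big(G_l(W\omega_l)\cdot G_{l'}(W\omega_{l'})\big)_{l,l'}$$
*almost surely has the form $\big((\omega_l\cdot\omega_{l'})L_{ll'}\big)_{l,l'}$ with $L\succeq0$.*

The induction below is in the spirit of regularity lemmas for Gaussian polynomials [16].

*Proof. Step 1: expansion in the overlap.* Assume at first only that $\operatorname{tr}C$ is bounded. We claim that along a subsequence there are

- maps $\tau_l$ from $\mathbb R^n$ into a fixed separable Hilbert space, whose laws form tight sequences, and
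- fixed bounded symmetric bilinear forms $B_0,\dots,B_r$ on that space,

such that, for every $\rho\in[-1,1]$ and $\rho$-correlated standard Gaussian vectors $x,x'$,
$$G_l(x)\cdot G_{l'}(x')-\sum_{j=0}^r\rho^jB_j\big(\tau_l(x),\tau_{l'}(x')\big)\to0\quad\text{in probability}.\tag{S1}$$
We also claim that one can take $B_0=0$ if $\|C\|\to0$.

Pass to a subsequence along which each of the decreasingly ordered eigenvalues $c_b$ of $C$ has a limit $c_b^\infty$. These limits are summable. Let $b_*\to\infty$ so slowly that $\sum_{b\le b_*}|c_b-c_b^\infty|\to0$. The first $b_*$ eigencoordinates of $G_l$ form a tight sequence in $\ell^2$, since their second moments have uniformly small tails. They contribute an inner product to $B_0$.

The remaining coordinates $G'_l$ have a second-moment matrix $C'$ with $\|C'\|\to0$. If $\|C\|\to0$ already, we take $b_*=0$ instead, so that there is no contribution to $B_0$.

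Put $k(x,x')=G_l'(x)\cdot G_{l'}'(x')$. For independent $x,x'$ we have $\mathbb Ek^2\le\|C'\|\operatorname{tr}C'\to0$. Let $\mathcal D=\sum_i\partial_{x_i}\partial_{x_i'}$. The operator $e^{-\rho\mathcal D}$ multiplies the Hermite generating function
$$\exp\big(u\cdot x+u'\cdot x'-|u|^2/2-|u'|^2/2\big)$$
by $e^{-\rho u\cdot u'}$. The result is the Wick exponential of $u\cdot x+u'\cdot x'$ under the $\rho$-correlated law. Thus $e^{-\rho\mathcal D}$, as a map from the independent law to the correlated law, is the second quantization of an operator of norm at most $\sqrt2$. On polynomials of degree at most $2r$, its $L^2$ norm is at most $2^r$.

Hence $e^{-\rho\mathcal D}k\to0$ in $L^2$ of the correlated law, that is,
$$k(x,x')=-\sum_{j=1}^r\frac{(-\rho)^j}{j!}\,\nabla^jG'_l(x)\cdot\nabla^jG'_{l'}(x')+o(1).$$
Each family $(\nabla^jG_l')_l$ has degree at most $r-j$ and bounded second moments. Apply induction on $r$ to these families and take the direct sum of the resulting maps $\tau$. For $r=0$ the sum is empty. Every new term carries a factor $\rho$, so both claims follow.

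*Step 2: positivity.* Pass to a subsequence along which the law of each $\tau_l$ converges to some $\pi_l$. Fix $z_l\in\operatorname{supp}\pi_l$ and real numbers $v_l$. Put $z=\sum_l v_lz_l$ and $\Pi(\rho)=\sum_j\rho^jB_j(z,z)$.

Take any finitely many unit vectors $\xi_i$ and real numbers $u_i$. In a larger space, choose linearly independent unit vectors $\xi_{il}$ close to $\xi_i$. Let $x_{il}$ be their images under a standard Gaussian matrix with $n$ rows.

We use the reverse Hölder inequality of Chen, Dafnis and Paouris [17, Theorem 1(ii)]. If the Gram matrix of the $\xi_{il}$ is at least $\delta I$, it gives
$$\Pr(x_{il}\in A_{il}\ \ \forall i,l)\ge\prod_{i,l}\Pr(x_{il}\in A_{il})^{1/\delta}$$
for all measurable sets $A_{il}$. Consequently, for any fixed neighborhoods of the points $z_l$, all the $\tau_l(x_{il})$ lie in their neighborhoods simultaneously with probability bounded away from zero.

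On this event, apply (S1) to the nonnegative quantity $|\sum_{i,l} u_iv_lG_l(x_{il})|^2$. Take the limit along the sequence, then shrink the neighborhoods, and finally let $\xi_{il}\to\xi_i$. We obtain
$$\sum_{i,i'}u_iu_{i'}\Pi(\xi_i\cdot\xi_{i'})\ge0.$$
By Schoenberg's theorem [18], a polynomial that is positive definite on spheres of every dimension has nonnegative coefficients. Since the $v_l$ were arbitrary, each matrix $(B_j(z_l,z_{l'}))_{l,l'}$ is positive semidefinite.

Any joint limit $(z_l)_l$ of $(\tau_l(W\omega_l))_l$ satisfies $z_l\in\operatorname{supp}\pi_l$ almost surely. Since $B_0=0$, Eq. (S1) gives the required form with
$$L_{ll'}=\sum_{j\ge1}(\omega_l\cdot\omega_{l'})^{j-1}B_j(z_l,z_{l'}).$$
This matrix is positive semidefinite by the Schur product theorem. ∎

### S3. A stable form of the floor

Let $\mathcal K=\{K\circ L:L\succeq0\}$. This cone is closed, because $K\circ L$ and $L$ have the same diagonal. Distances to $\mathcal K$ are measured in the maximum entry norm.

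**Lemma 3.** *Let $\psi$ be a floor for $K$, let $a\in(0,\infty)^m$ and let $\eta>0$. There are $\nu_i>0$ and a finite $\beta>0$ such that every $\Gamma\succeq0$ within $1/\beta$ of $\mathcal K$ satisfies*
$$\mathcal C_\beta(a;\Gamma)+\sum_i\nu_i(\Gamma_{ii}-1)>\psi(a)-\eta.\tag{S2}$$

*Proof.* Let $b\ge0$ be a subgradient of $\psi$ at $a$, and put $\nu_i=a_ib_i/2+\eta/(2m)$. Take $\Gamma\in\mathcal K$ and write $\sigma_i=\sqrt{\Gamma_{ii}}$. If some $\sigma_i$ is zero, then $\mathcal C(a;\Gamma)=\infty$. Otherwise, rescaling $\lambda$ and using $1/\sigma-1\ge(1-\sigma^2)/2$ gives
$$\mathcal C(a;\Gamma)\ge\psi\big((a_i/\sigma_i)_i\big)\ge\psi(a)-\tfrac12\sum_ia_ib_i(\sigma_i^2-1).$$
So for $\beta=\infty$ the left side of (S2) is at least $\psi(a)-\eta/2$ on $\mathcal K$.

For finite $\beta$, consider the matrices $\Gamma\succeq0$ within $1/\beta$ of $\mathcal K$ that violate (S2). They form a compact set, since $\mathcal C_\beta$ is continuous and nonnegative and all $\nu_i>0$. These sets decrease as $\beta$ grows. Their intersection is empty by monotone convergence, so one of them is empty. ∎

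### S4. Reduction to polynomials

We now begin the proof of the Proposition.

*Blocks:* A block consists of one positive and one negative object, with Gaussian matrix $W=(U,U')$. Replace the points $s_i$ by the points $(s_i,0)$ and $(0,s_i)$. Their matrix is $K\oplus K$, which has the floor $\psi(a)+\psi(a')$. From now on $m,K,\psi,a^0$ refer to this doubled configuration, so that $\alpha\psi(a^0)>2$.

*Constants:* By continuity of $\psi$, choose $a$ with $0<a_i<a_i^0$, equal on the two halves, and $\theta\in(0,1/2)$, such that
$$6\eta:=\psi(a)-1/(\theta\alpha)>0.$$
We use $p=\lceil\theta P\rceil$ blocks. Adding zero components to $F$, we may assume $N=\lfloor p/(\theta\alpha)\rfloor$. For large $P$,
$$N\le(\psi(a)-6\eta)p,\qquad p\le2\theta\alpha N.\tag{S3}$$

Take $\nu_i$ and $\beta$ from Lemma 3 and write $\bar\nu=\sum_i\nu_i$. Choose $\varepsilon>0$ with $\varepsilon(m+\psi(a)/2)\le\eta/4$. Define the loss
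$$\ell(h)=\sum_i\varepsilon\log\big(1+e^{\beta(a_i-h_i)/\varepsilon}\big).$$
It is convex, its derivatives of each positive order are bounded, and $-\ell'\in[0,\beta]^m$. Moreover,
$$0\le\ell(h)-\beta\sum_i(a_i-h_i)_+\le m\varepsilon.\tag{S4}$$
Put $C_0=(4\theta\alpha\,\ell(0)+1)/\varepsilon$. Finally, choose $\zeta>0$ and an integer $q$ with
$$2\zeta m\beta C_0(\psi(a)+\bar\nu)\le\eta,\qquad \beta m\sqrt{2/q}\,\big(1+2\sqrt{\psi(a)}\big)\le\eta/4.\tag{S5}$$

*Averaging:* Near each $s_i$, choose $q$ distinct points $s$ of the shape with $\kappa/|s|\ge a_i$ and $|\hat s-\hat s_i|\le\zeta$. Make the same choice in both halves. Let $T_i$ be the set of their directions $\omega=\hat s$, and treat the $T_i$ as disjoint index sets. Define
$$f_\omega(x)=\pm\frac{f(|s|x)}{|s|},\qquad \bar f_i(W)=\frac1q\sum_{\omega\in T_i}f_\omega(W\omega),$$
where the sign is the label of the corresponding half. If $\|f\|\le1$, then $\mathbb Ef_\omega^2\le1$. For independent blocks $W^1,\dots,W^p$, set
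$$Z=\inf_{\|f\|\le1}\ \sum_{\mu\le p}\sum_i\big(a_i-\bar f_i(W^\mu)\big)_+ .$$
The infimum may be taken over a countable dense set of weights, so $Z$ is measurable. If one readout classifies all $2p$ objects with margin $\kappa$, then $Z=0$.

*Truncation:* Distinct directions in $T_i$ satisfy $|\omega\cdot\omega'|<1$. Choose $r$ so that $|\omega\cdot\omega'|^{r+1}\le1/q$ for all such pairs. Let $f_\omega^{\le r}$ be the projection of $f_\omega$ onto Hermite degrees at most $r$.

The readouts of finite gain form a space of dimension at most $N$. On this space, diagonalize and normalize the quadratic form $N(mq)^{-1}\sum_\omega\mathbb E(f_\omega^{\le r})^2$, and set its null coordinates to zero. This gives a linear map $f\mapsto w(f)\in\mathbb R^N$ and polynomial maps $F_\omega:\mathbb R^n\to\mathbb R^N$ of degree at most $r$ with
$$f_\omega^{\le r}=w(f)\cdot F_\omega,\qquad \frac1{mq}\sum_\omega\mathbb EF_\omega F_\omega^T\preceq\frac IN,\qquad |w(f)|^2\le N\|f\|^2.\tag{S6}$$
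Let $X=X(W)$ be the $N\times m$ matrix with columns $X^i=q^{-1}\sum_{\omega\in T_i}F_\omega(W\omega)$. Then $\mathbb EXX^T\preceq mI/N$. Also $\mathbb E(w(f)\cdot X^i)^2\le1$ whenever $\|f\|\le1$.

Let $\Delta_i(f)=\bar f_i-w(f)\cdot X^i$. By Mehler's formula, the inner product of degree-$j$ components evaluated at $W\omega$ and $W\omega'$ carries the factor $(\omega\cdot\omega')^j$. Hence $\mathbb E\Delta_i(f)^2\le2/q$ for $\|f\|\le1$. These remainders lie in a function space of dimension at most $N$. Symmetrization, contraction and Cauchy–Schwarz in an orthonormal basis of that space give
$$\mathbb E\sup_{\|f\|\le1}\sum_{\mu\le p}|\Delta_i(f)(W^\mu)|\le\sqrt{2/q}\,\big(p+2\sqrt{pN}\big).\tag{S7}$$

### S5. Cavity estimates

Write $X_\mu=X(W^\mu)$, and let $g\sim\mathcal N(0,I_N)$ be independent of the blocks. Consider any energy
$$H(w)=\sum_\mu\ell(X_\mu^Tw)+\tfrac12w^TBw-g^TA^{1/2}w$$
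with at most $p$ blocks, where $A\succeq0$ and $B\succeq\varepsilon I+A$ are deterministic. Let $w$ be its minimizer, and put $\chi=(\nabla^2H(w))^{-1}$ and $Q=\mathbb Eww^T$. A superscript $(\mu)$ means that the $\mu$-th loss term is omitted.

Exchanging $U$ and $U'$ in every block and negating $g$ turns $H(w)$ into $H(-w)$. Hence $\mathbb Ew=0$. Also $H(0)\ge H(w)\ge(\varepsilon|w|^2-|g|^2)/2$, so
$$|w|^2\le(2p\,\ell(0)+|g|^2)/\varepsilon,\qquad\operatorname{tr}Q\le C_0N.\tag{S8}$$

Write $Y\prec N^u$ if $\|Y\|_{L^j}=O(N^{u+\delta})$ for every finite $j$ and every $\delta>0$, uniformly in $n,F,A,B$ and the number of blocks. Such bounds can be multiplied, and they survive taking a maximum over $O(N)$ indices. The method below is the cavity, or leave-one-out, method [19].

**Lemma 4.** *The following hold uniformly over deterministic unit vectors $v$.*

*(i) Up to an error $\prec N^{-1/2}$,*
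$$\min H-\min H^{(\mu)}\ge\max_{\lambda\in[0,\beta]^m}\Big[\lambda\cdot\big(a-X_\mu^Tw^{(\mu)}\big)-\tfrac12\lambda^TX_\mu^T\chi^{(\mu)}X_\mu\lambda\Big].$$

*(ii) $\|Q\|\prec1$ and $\|Q-Q^{(\mu)}\|+\|\mathbb E\chi-\mathbb E\chi^{(\mu)}\|\prec N^{-1/2}$.*

*(iii) $\operatorname{Var}(v^T\chi v)\to0$. Also $\mathbb Ee^{iuv\cdot w}-e^{-u^2v^TQv/2}\to0$, uniformly for bounded real $u$.*

*Proof.* Let $J_\mu$ be the linear map that sends $b\in\mathbb R^N$ to the value, gradient and Hessian of $W\mapsto X(W)^Tb$ at $W^\mu$, with the Euclidean norm on all entries. Since the degree is bounded, $\|\mathbb EJ_\mu^TJ_\mu\|=O(1/N)$. For unit vectors $b$ independent of $W^\mu$,
$$|J_\mu b|\prec N^{-1/2},\qquad\|J_\mu\|\prec1,\qquad\Big\|\sum_\mu J_\mu^TJ_\mu\Big\|\prec1.\tag{S9}$$
The first two bounds follow from hypercontractivity, applied to $J_\mu b$ and to $J_\mu$ in Hilbert–Schmidt norm. The third follows from the matrix Rosenthal inequality [20]. For independent positive semidefinite $N\times N$ matrices $Y_\mu$, it states that
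$$\Big\|\,\big\|\textstyle\sum_\mu Y_\mu\big\|\,\Big\|_{L^j}\le C_j\Big(\big\|\textstyle\sum_\mu\mathbb EY_\mu\big\|+\log N\,\big\|\max_\mu\|Y_\mu\|\big\|_{L^j}\Big).$$

*Removing one block.* For $\lambda\in[0,\beta]^m$, put
$$H_\lambda(x)=H^{(\mu)}(x)-\lambda^TX_\mu^Tx,\qquad u_\lambda=\chi^{(\mu)}X_\mu\lambda.$$
For $\mu'\ne\mu$, the matrix $\chi^{(\mu)}X_{\mu'}$ is independent of $W^\mu$. Hence $\max_{\mu'\neq\mu}\sup_\lambda|X_{\mu'}^Tu_\lambda|\prec N^{-1/2}$.

Expand $H_\lambda$ to second order about $w^{(\mu)}$ and evaluate at $w^{(\mu)}+u_\lambda$. The value is
$$\min H^{(\mu)}-\lambda^TX_\mu^Tw^{(\mu)}-\tfrac12\lambda^TX_\mu^T\chi^{(\mu)}X_\mu\lambda,$$
with error $O(\sum_{\mu'\ne\mu}|X_{\mu'}^Tu_\lambda|^3)\prec N^{-1/2}$. The gradient there is $\sum_{\mu'\ne\mu}X_{\mu'}\,O(|X_{\mu'}^Tu_\lambda|^2)$, whose norm is $\prec N^{-1/2}$ by (S9). By strong convexity, this point and this value approximate the minimizer and the minimum of $H_\lambda$ with errors $\prec N^{-1/2}$, uniformly in $\lambda$. Since $\ell(h)\ge\lambda\cdot(a-h)$, statement (i) follows.

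The vector $w$ itself minimizes $H_\lambda$ for $\lambda=-\ell'(X_\mu^Tw)$. Therefore
$$|w-w^{(\mu)}|\prec1,\qquad|v\cdot(w-w^{(\mu)})|+\max_{\mu'\ne\mu}|X_{\mu'}^T(w-w^{(\mu)})|\prec N^{-1/2}.\tag{S10}$$
The Hessians $\chi^{-1}$ and $(\chi^{(\mu)})^{-1}$ thus differ by $X_\mu\ell''X_\mu^T$ plus a matrix of norm $\prec N^{-1/2}$. Since $|X_\mu^T\chi^{(\mu)}v|\prec N^{-1/2}$, the resolvent identity gives
$$|\chi v-\chi^{(\mu)}v|\prec N^{-1/2}.\tag{S11}$$
Put $b=\chi v$. Combining (S8)–(S11),
$$\max_\mu|J_\mu w|\prec1,\qquad\max_\mu|J_\mu b|\prec N^{-1/2}.\tag{S12}$$

*Derivatives.* The minimizer is a smooth function of the Gaussian variables $((W^\mu)_\mu,g)$. Let dots denote derivatives along a straight line of unit speed in these variables, and put $h_\mu=X_\mu^Tw$. All bounds below hold for the supremum over directions. Differentiating $\nabla H(w)=0$ gives
$$\dot w=\chi A^{1/2}\dot g-\chi\sum_\mu\big(\dot X_\mu\ell'+X_\mu\ell''\dot X_\mu^Tw\big).$$
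Here $\|\chi A^{1/2}\|^2\le\|\chi\|\le1/\varepsilon$. Test the sum against a unit vector and use (S9), (S12) and Cauchy–Schwarz. This gives $|\dot w|\prec1$, and then
$$\sum_\mu\big(|\dot h_\mu|^2+|J_\mu\dot w|^2\big)\prec1.$$

A second differentiation gives
$$v\cdot\ddot w=-\sum_\mu b^T\Big(\ddot X_\mu\ell'+2\dot X_\mu\ell''\dot h_\mu+X_\mu\ell'''[\dot h_\mu,\dot h_\mu]+X_\mu\ell''\big(\ddot X_\mu^Tw+2\dot X_\mu^T\dot w\big)\Big).$$
Its absolute value is at most a constant times
$$\max_\mu|J_\mu b|\ \sum_\mu\Big((1+|J_\mu w|)|\dot W^\mu|^2+|\dot h_\mu|^2+|J_\mu\dot w|^2\Big)\prec N^{-1/2}.$$
Similarly, $|v^T\dot\chi v|$ is at most a constant times $\sum_\mu|J_\mu b|^2(|\dot W^\mu|+|\dot h_\mu|)\prec N^{-1/2}$.

The Gaussian Poincaré inequality now gives $v^TQv\prec1$ and $\operatorname{Var}(v^T\chi v)\prec N^{-1}$. Together with (S10) and (S11), this proves (ii) and the first part of (iii).

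For the last part we use Chatterjee's second-order Poincaré inequality [21, Theorem 2.2]. Let $Y$ be a smooth function of independent standard Gaussians, with finite fourth moment and variance $\sigma^2$. Its total variation distance from the normal law with the same mean and variance is at most
$$2\sqrt5\,\sigma^{-2}\,(\mathbb E|\nabla Y|^4)^{1/4}\,(\mathbb E\|\nabla^2Y\|^4)^{1/4}.$$
For $Y=v\cdot w$, this tends to zero when $\sigma^2\ge N^{-1/4}$. When $\sigma^2<N^{-1/4}$, both characteristic functions in (iii) tend to one. ∎

### S6. Proof of the Proposition

*The optimized potential:* Put $\Lambda=\sum_i\nu_i\,\mathbb EX^i(X^i)^T$. Let $\Phi_k(A)=\mathbb E\min H$ for the energy with $k$ blocks and $B=\varepsilon I+k\Lambda+A$. Define
$$\varphi_k=\min_{A\succeq0}\big[\Phi_k(A)+\operatorname{tr}A/N\big].$$
The minimum exists because $\Phi_k$ is continuous and $\Phi_k\ge-\mathbb E|g|^2/2=-N/2$. Using optimality conditions in an auxiliary field is related in spirit to Mourrat's Hamilton–Jacobi method [22].

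Let $A$ be a minimizer and $v$ a unit vector. Replacing $A$ by $A+uvv^T$, with $u>0$, has the same effect in law as adding
$$\tfrac u2(v\cdot x)^2-\sqrt u\,g'\,v\cdot x$$
to $H(x)$, where $g'$ is an independent standard Gaussian. Evaluate the new energy at $w+\sqrt u\,g'\chi v$. At fixed $N$, this gives
$$\Phi_k(A+uvv^T)\le\Phi_k(A)+\tfrac u2\,v^T(Q-\mathbb E\chi)v+O(u^{3/2}).$$
Optimality of $A$ implies $\mathbb E\chi\preceq Q+2I/N$. By Lemma 4(ii),
$$\mathbb E\chi^{(k)}\preceq Q^{(k)}+o(1)I.\tag{S13}$$

*Cost of a block:* We claim that for large $N$, uniformly in $n$, $F$ and $1\le k\le p$,
$$2(\varphi_k-\varphi_{k-1})\ge\psi(a)+\bar\nu-3\eta.\tag{S14}$$
Suppose this fails along a sequence with $N\to\infty$. Take $A$ optimal for $\varphi_k$, so that $\varphi_k-\varphi_{k-1}\ge\Phi_k(A)-\Phi_{k-1}(A)$. Write
$$h=X_k^Tw^{(k)},\qquad\Gamma=X_k^TQ^{(k)}X_k.$$

Pass from the energy with $k-1$ blocks to the energy with $k$ blocks in two steps. Adding $\frac12x^T\Lambda x$ raises the mean minimum by at least $\frac12\operatorname{tr}(\Lambda Q^{(k)})=\frac12\sum_i\nu_i\mathbb E\Gamma_{ii}$. The effect of adding the $k$-th loss is bounded by Lemma 4(i).

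The matrix $X_k$ is independent of $(w^{(k)},\chi^{(k)})$, and $\mathbb E\operatorname{tr}X_k^TX_k\le m$. Lemma 4(iii), applied to $H^{(k)}$, therefore lets us replace $\chi^{(k)}$ by its mean. Using (S13),
$$2(\varphi_k-\varphi_{k-1})\ge\mathbb E\Big[\max_{\lambda\in[0,\beta]^m}\big(2\lambda\cdot(a-h)-\lambda^T\Gamma\lambda\big)+\sum_i\nu_i\Gamma_{ii}\Big]-o(1).\tag{S15}$$

By (S8), $\mathbb E|h|^2=\mathbb E\operatorname{tr}\Gamma\le mC_0$. Pass to a subsequence along which $(h,\Gamma)$ converges in law. Apply Lemma 4(iii) conditionally on $X_k$. It shows that, in the limit, $h$ given $\Gamma$ has law $\mathcal N(0,\Gamma)$.

Now put $G_\omega=(Q^{(k)})^{1/2}F_\omega$. By (S6),
$$\frac1{mq}\sum_\omega\mathbb EG_\omega G_\omega^T\preceq\frac{Q^{(k)}}N.$$
The right side has trace at most $C_0$, and its norm tends to zero by Lemma 4(ii). Lemma 2 applies. Along a further subsequence, the limit satisfies
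$$\Gamma_{ij}=\frac1{q^2}\sum_{\omega\in T_i,\ \omega'\in T_j}(\omega\cdot\omega')L_{\omega\omega'},\qquad L\succeq0,\qquad\mathbb E\operatorname{tr}L\le mqC_0.$$
In this sum $|\omega\cdot\omega'-K_{ij}|\le2\zeta$. The matrix of averages of $L$ over $T_i\times T_j$ is positive semidefinite. Hence $\Gamma$ is within $2\zeta\operatorname{tr}L/q$ of $\mathcal K$. By Markov's inequality, this distance exceeds $1/\beta$ with probability at most $2\zeta m\beta C_0$.

The integrand in (S15) is continuous and nonnegative. By Fatou's lemma, Lemma 3 and (S5), the lower limit of the right side of (S15) is at least
$$\mathbb E\Big[\mathcal C_\beta(a;\Gamma)+\sum_i\nu_i\Gamma_{ii}\Big]\ge(1-2\zeta m\beta C_0)(\psi(a)+\bar\nu-\eta)\ge\psi(a)+\bar\nu-2\eta.$$
This contradiction proves (S14).

*Mean loss:* Sum (S14) over $k$ and use $\varphi_0\ge-N/2$ and (S3). This gives
$$\Phi_p(0)\ge\varphi_p\ge\tfrac p2(\bar\nu+3\eta).$$
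For an upper bound, evaluate the energy with $A=0$ at $w(f)$, where $\|f\|\le1$. We have $w(f)^T\Lambda w(f)\le\bar\nu$. Equations (S4)–(S7) and the choice of $\varepsilon$ give
$$\Phi_p(0)\le\beta\,\mathbb EZ+\tfrac p2\bar\nu+\tfrac p2\eta.$$
Therefore $\mathbb EZ\ge\eta p/\beta$.

*Exponential bound:* Let $Z^{(k)}$ be $Z$ with block $k$ omitted, and put
$$Y_k=\mathbb E\big[Z-Z^{(k)}\,\big|\,W^1,\dots,W^k\big]\ge0.$$
Write $\mathbb E_{k-1}$ for expectation given the first $k-1$ blocks. The martingale differences of $Z$ are $Y_k-\mathbb E_{k-1}Y_k$. Testing $Z$ with near-minimizers of $Z^{(k)}$, which are independent of $W^k$, gives
$$\mathbb E_{k-1}Y_k^2\le V:=\Big(\sum_i(a_i+1)\Big)^2.$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
$$\mathbb E_{k-1}e^{-u(Y_k-\mathbb E_{k-1}Y_k)}\le e^{u^2V/2}\qquad(u\ge0).$$
Chernoff's bound then yields
$$\Pr(Z=0)\le\exp\big(-\eta^2p/(2\beta^2V)\big).\tag{S16}$$

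Return to the $P$ labeled objects, and take $0<c<(1/2-\theta)/2$. Except with exponentially small probability, each class contains at least $p+cP$ objects. Condition on such labels.

For each set of fewer than $cP$ objects, delete that set and pair the first $p$ remaining objects of the two classes. If some readout misses the margin on fewer than $cP$ objects, then $Z=0$ for one of these pairings. There are at most $(e/c)^{cP}$ of them. For small $c$, the union bound and (S16) leave an exponentially small probability. Decreasing $c$ once more proves the Proposition. ∎

### S7. Balls and rings

*Proof of Theorem 2(a).* Theorem 1 covers $R\le1$, so let $R>1$. Write $t=(t_0,\vec t\,)$ and $u=\mathbb E(\kappa-t_0)_+^2$. Equation (1) is the mean squared distance from $(t_0-\kappa,\vec t\,)$ to the cone $\{x_0\ge R|\vec x|\}$. Cancelling $\vec t$ shows that $\alpha_S^{-1}(\kappa)\le u+D$.

For the cone with $R=1$, let $\delta(x_0,\vec t\,)$ be the squared distance from $(x_0,\vec t\,)$ minus $(-x_0)_+^2$. It equals $|\vec t\,|^2$ for $x_0\le-|\vec t\,|$ and zero for $x_0\ge|\vec t\,|$. In between it equals $(|\vec t\,|-x_0)^2/2-(-x_0)_+^2$. It is therefore nonincreasing in $x_0$, and
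$$\delta(x_0,\vec t\,)+\delta(-x_0,\vec t\,)=|\vec t\,|^2.$$
So the concentric ball of radius one has inverse capacity at least $u+D/2$. Lemma 1 and the Proposition, applied to points of that ball, give the factor $(u+D)/(u+D/2)<2$.

For large $D$, put $b=R/\sqrt{1+R^2}$. Take boundary points, with directions $(\sqrt{1-b^2},\,b\xi_i)$ and $|\xi_i|=1$. For every correlation matrix $L$,
$$(K\circ L)_{ij}\le1-b^2+\tfrac{b^2}2\big(1+(\xi_i\cdot\xi_j)^2\big),$$
with equality on the diagonal. The right side is the covariance of a common Gaussian variable plus $b\,\xi_i^TG\xi_i/\sqrt2$, where $G$ is an independent $D\times D$ standard Gaussian matrix.

Restrict $\lambda$ in Eq. (2) to have one nonzero coordinate, and apply the inequalities of Jensen and Slepian. This shows that the constant
$$\tfrac{b^2}2\Big(\mathbb E\max_i\xi_i^TG\xi_i\Big)^2$$
is a floor. The mean top eigenvalue of $(G+G^T)/2$ is $(1+o(1))\sqrt{2D}$. For a fine net of directions, this floor is therefore $(1-o(1))b^2D$.

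On the other hand, the distance from $(0,\vec t\,)$ to the cone of radius $R$ is $b|\vec t\,|$. The triangle inequality gives
$$\alpha_S^{-1}(\kappa)\le\big(b\sqrt D+\sqrt{1+\kappa^2}\big)^2.$$
Since $b^2\ge1/2$, the ratio of the two bounds tends to one uniformly in $R>1$. Let $\gamma_D\ge1$ be the smaller of the two factors obtained. ∎

*Proof of Theorem 2(b).* On the ring, $|s|=\varrho:=\sqrt{1+R^2}$. Using disjoint input coordinates $x_{ji}$ and $x'_{ji}$, define
$$F_j(x)=\frac1{\varrho\sqrt{n_0}}\sum_{i\le n_0}x_{ji}x'_{ji},\qquad j=1,\dots,N.$$
The gain of $w\cdot F$ is exactly $|w|$. Moreover $F_j(Us)=\langle Y_j,ss^T\rangle/\varrho$, where the independent $3\times3$ matrices $Y_j$ converge in law to standard Gaussian matrices as $n_0\to\infty$.

The maximal margin is a continuous function of these matrices. Let $S'=\{ss^T/\varrho:s\in S\}$. By Sec. S1, if $n_0$ grows fast enough, $F$ reaches margin $\kappa$ at every load below $\alpha_{S'}(2\kappa)$.

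All the normalized points $\hat s\hat s^T$ have inner product one with the identity matrix. Adding a small multiple of the identity to $z$ in Eq. (1) therefore absorbs a small margin and small Hausdorff perturbations of these points. By dominated convergence, it suffices to evaluate the limiting sets at zero margin.

Two points with normalized overlap $\rho$ have inverse capacity $1/2+\arccos(\rho)/\pi$ at zero margin. Opposite points of the ring have $\rho=(1-R^2)/(1+R^2)<0$, so any shape containing them has $\alpha_S(\kappa)<1$. Their images in $S'$ have overlap $\rho^2>0$ and capacity greater than one. Two sufficiently short arcs around these points, with a small $\kappa$, prove the first claim.

For the whole ring, $\alpha_S^{-1}(0)\to1/2+2$ as $R\to\infty$ [3]. The normalized points of $S'$ converge to the rank-one projections of a plane. These generate the cone of positive semidefinite $2\times2$ matrices, which is self-dual in three dimensions. For this cone Eq. (1) equals $3/2$, which gives the load $2/3$. ∎
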